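# Stable but Unreachable Mergers in Two-Echelon Supply Chains with Fixed Bargaining Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadhwa, Walunj and Kavitha (2024) studied one supplier and two equally reputed manufacturers, in the limit where the product is essential and the manufacturers are substitutable. A stable partition exists when the ratio of the two market sizes exceeds $1+\sqrt2$, and none exists below it. We determine how far this result can be strengthened from the existence of a stable arrangement to its emergence. We keep their worths, blocking rule and asymptotic regime. Myopic coalitions block one after another, and a supplier–manufacturer pair divides its gain by fixed bargaining weights.

With equal weights, the sharp threshold for a stable arrangement to be reachable is $(3+\sqrt{13})/2$. The sharp threshold for convergence when the coalition with the largest gain moves first is $2+\sqrt5$. No ratio guarantees convergence under every order. Between $1+\sqrt2$ and $(3+\sqrt{13})/2$, for a set of substitution levels $\varepsilon$ of explicit positive logarithmic density, no sequence of blockings leads from the centralised chain to a stable arrangement. We find the thresholds for all weights in $(0,1)$, and none equals $1+\sqrt2$. We also find how much flexibility in the weights restores $1+\sqrt2$. Finally, for unequal market sizes, endless switching gives the manufacturers a revenue share of order $1/\log\frac1{1-\varepsilon}$, against $O(1-\varepsilon)$ under stability.

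## 1 Introduction

The structure of a supply chain (SC) changes one agreement at a time. A supplier drops one partner for another, or two manufacturers unite against their supplier. An arrangement that no group opposes will last once it is in place. To serve as a prediction, it must also be one at which such agreements can arrive.

Wadhwa et al. (2024) model an SC with one supplier and two manufacturers, of market sizes $d_1\ge d_2$, as a partition-form game. They work in the essential and substitutable-manufacturer (ESM) regime, with equal reputations. By their Theorem 3, the centralised SC is unstable, and the merger of the supplier with the stronger manufacturer is stable if $d_1/d_2>1+\sqrt2$. Below this ratio nothing is stable, and they expect the SC to go on changing its arrangement. The natural strengthening is that above $1+\sqrt2$ the centralised SC breaks up and then settles at the stable merger.

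We show that this strengthening fails for myopic agents with fixed bargaining weights, and we find the disparity that it really requires. Write

$$m=\frac{d_1}{d_2}-\frac{d_2}{d_1}.$$

When a blocking supplier–manufacturer pair splits its gain equally, the thresholds are as follows.

| Property, required throughout the ESM regime | Threshold for $m$ | Threshold for $d_1/d_2$ |
|---|---|---|
| A stable configuration exists (Wadhwa et al., 2024) | $2$ | $1+\sqrt2\approx2.41$ |
| Some order of blockings reaches one | $3$ | $(3+\sqrt{13})/2\approx3.30$ |
| The largest-gain-first order reaches one | $4$ | $2+\sqrt5\approx4.24$ |
| Every order reaches one | $\infty$ | $\infty$ |

The last three rows refer to all individually rational starting points. Above its threshold, each of these properties holds for all substitution levels $\varepsilon$ near 1. Below it, the property fails on a set of $\varepsilon$ whose logarithmic density we compute exactly.

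The cause is overshooting. After the centralised SC breaks up, the manufacturers outbid each other for the supplier. The stronger one eventually wins, but its winning bid may leave it so little that it prefers to merge with its rival. That merger destroys most of the supplier's revenue, and the bidding starts again. Whether the winning bid overshoots is asymptotically periodic in $\log\frac1{1-\varepsilon}$.

Section 2 recalls the model and Section 3 defines blocking paths. Section 4 gives an explicit example, and Section 5 has the general results. Two proofs are in the Appendix.

**Literature Survey:** The closest work is Wadhwa et al. (2024), from which we take the game and its worths. Wadhwa and Kavitha (2025, 2026) solve the pricing problem of the vertical coalition under more general conditions and with capped prices. They treat the partition as given. We know of no earlier result on blocking dynamics in this game.

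Paths to stability go back to Roth and Vande Vate (1990) for matching. For transferable-utility games, Kóczy and Lauwers (2004) show that a non-empty coalition structure core is reachable from every outcome, and Béal et al. (2011) bound the number of blockings needed. In these two papers the division inside a blocking coalition can be chosen to suit the path. Our example shows that this freedom matters even with three agents.

Klaus and Payot (2015) study blocking paths in assignment problems. To our recollection they also discuss equal division of a blocking pair's gain, and we do not claim that rule as new. Bonifacio et al. (2020) characterise the coexistence of stable outcomes with absorbing cycles when the state is a partition alone. In our setting the payoffs are part of the state.

Nagarajan and Sošić (2009) study farsighted stability in assembly systems. Heitzig (2026) proves that three farsighted agents arrive at the grand coalition, in a process where that coalition is efficient. Here the agents are myopic and the grand coalition is inefficient.

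## 2 Model

### 2.1 Coalitions and Partitions

The agents are a supplier $S$ and manufacturers $M_1,M_2$. Let $\mathbb V_i=\{S,M_i\}$, $\mathbb M=\{M_1,M_2\}$ and $\mathbb G=\{S,M_1,M_2\}$. There are five partitions:

- the grand coalition, $\mathrm{GC}=\{\mathbb G\}$;
- horizontal cooperation, $\mathrm{HC}=\{\{S\},\mathbb M\}$;
- vertical cooperation, $\mathrm{VC}_i=\{\mathbb V_i,\{M_{-i}\}\}$, for $i=1,2$;
- the all-alone partition, ALC.

A coalition $\mathbb C$ of a partition $\mathbb P$ has a worth $w_{\mathbb C}^{\mathbb P}$. A *configuration* $(\mathbb P,x)$ divides the worth of each coalition of $\mathbb P$ among its members. The pessimal worth $w^{pa}_{\mathbb C}$ is the least worth of $\mathbb C$ over the partitions containing it.

The *gain* of a coalition $\mathbb C\notin\mathbb P$ is $w^{pa}_{\mathbb C}-\sum_{j\in\mathbb C}x_j$. The coalition *blocks* if its gain is positive. A configuration is *stable* if no coalition blocks it.

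### 2.2 Market and Worths

Competing manufacturers face demands $d_i-\alpha p_i+\varepsilon\alpha p_{-i}$, where $\alpha=\tilde\alpha(1-\gamma)$ and $\gamma$ measures essentialness. Merged manufacturers face demand $d-\alpha p$, where $d=d_1+d_2$. The supplier's coalition sets its prices first, and the others respond. We assume the following throughout.

**A.1** The manufacturers have the same reputation parameter $\tilde\alpha$, and $d_1>d_2>0$. Unit and operating costs are arbitrary but fixed.

*All worths and payoffs are multiplied by $16\alpha$.* For fixed $\varepsilon\in[3/4,1)$, the scaled worths converge as $\gamma\to1$ to the values in Table 1, where

$$\Lambda=\frac{4(d_1^2+d_2^2+2\varepsilon d_1d_2)}{1-\varepsilon^2}.$$

These limits are from Wadhwa et al. (2024, Corollaries 1–2 and the proofs of Lemmas 2–3).

| Partition | Supplier's coalition | Other coalitions |
|---|---|---|
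| GC | $4d^2$ | none |
| HC | $2d^2$ | $\mathbb M$: $d^2$ |
| $\mathrm{VC}_i$ | $\Lambda-2d_{-i}^2$ | $M_{-i}$: $d_{-i}^2$ |
| ALC | $\dfrac{2d^2}{(1-\varepsilon)(2-\varepsilon)}$ | $M_i$: $\left(\dfrac{(6-\varepsilon)d_i+(3\varepsilon-2)d_{-i}}{4-\varepsilon^2}\right)^2$ |

*Table 1: Limits of the scaled worths.*

These are the worths at the interior equilibria; prices that make a demand expression negative are not considered. The derivation of the ALC row needs
$$\frac{2d_2+\varepsilon d_1}{(2+\varepsilon)(1-\varepsilon)}>\max\Big\{d_1,\frac d{4(1-\varepsilon)}\Big\},$$
which holds for $\varepsilon\ge3/4$. Table 1 is all that we use from the pricing model.

### 2.3 ESM Regime

A statement holds *at $\varepsilon$* if it holds for all $\gamma$ close enough to 1. It holds *in the ESM regime* if it holds at every $\varepsilon$ close enough to 1. This is the order of limits in Theorem 3 of Wadhwa et al. (2024).

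We always take $\gamma$ so close to 1 that the scaled worths are within $1-\varepsilon$ of their limits. The symbols $O(\cdot)$, $\Theta(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to1$. They are uniform over such $\gamma$ and over all paths.

Put $T=\ln\frac1{1-\varepsilon}$. The logarithmic *density* of a set $\mathcal E$ of values of $\varepsilon$ is

$$\lim_{X\to\infty}\frac1X\,\mathrm{Leb}\{T\in[0,X]:1-e^{-T}\in\mathcal E\}.$$

Our estimates apply to inner and outer measure alike.

## 3 Blocking Paths

The *premium* of agent $j$ is $y_j=x_j-w_j^{pa}$. We consider only individually rational configurations, those with $y\ge0$. No single agent blocks such a configuration. Every larger coalition lies in exactly one partition, so a blocking determines the next partition.

**Definition 1 (Paths).** In a *move*, a blocking coalition forms. Each member receives its previous payoff plus a non-negative part of the gain, and these parts exhaust the gain. The agent left out, if any, receives its worth in the new partition. A *path* is a maximal sequence of moves. It is *greedy* if each move is made by a coalition with the largest gain.

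Moves preserve individual rationality. A path is finite exactly when it arrives at a stable configuration.

**A.2** When $\mathbb V_i$ moves, $M_i$ receives a fixed fraction $\theta_i\in(0,1)$ of the gain.

This is weighted Nash bargaining with the current payoffs as the disagreement point. It covers every rule that:

- depends only on the pair's worth and current payoffs;
- respects changes of money unit and of each agent's zero level; and
- benefits both members.

Indeed, the two invariances reduce any such problem to the division of one unit. The divisions inside $\mathbb M$ and $\mathbb G$ are arbitrary, and our theorems hold however they are chosen.

By Table 1, the supplier's pessimal worth is attained in HC, and that of $M_i$ in $\mathrm{VC}_{-i}$. From the worth of each of $\mathbb V_1,\mathbb V_2,\mathbb M,\mathbb G$, subtract the pessimal worths of its members. Call the results $L$, $L-\Delta$, $h$ and $g$ respectively. As $\gamma\to1$,

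$$L\to\Lambda-d_1^2-2d_2^2-2d^2,\quad \Delta\to d_1^2-d_2^2,\quad h\to2d_1d_2,\quad g\to d^2+2d_1d_2. \tag{1}$$

Thus $\Delta,h,g$ stay bounded in the ESM regime, and

$$L=\frac{2d^2}{1-\varepsilon}+O(1),\qquad \frac h\Delta=\frac2m+o(1). \tag{2}$$

In the coordinates $(y_S,y_1,y_2)$, the configurations of $\mathrm{VC}_1$ and $\mathrm{VC}_2$ are

$$A(u)=(L-u,\,u,\,0),\qquad B(v)=(L-\Delta-v,\,0,\,v).$$

An HC configuration has $y_S=0$ and $y_1+y_2=h$. A GC configuration has $y_S+y_1+y_2=g$. We call both kinds *pooled*. Finally, put

$$\lambda=\theta_1\theta_2,\qquad \kappa=\frac{(1-\theta_1)\Delta}{1-\lambda},\qquad u^*=\Delta-\kappa,\qquad v^*=-\theta_2\kappa,$$

so that

$$u^*=\theta_1(v^*+\Delta),\qquad v^*=\theta_2(u^*-\Delta). \tag{3}$$

**Lemma 1.** *Suppose $\Delta>0$ and $0<h<g<L-\Delta$, as is the case in the ESM regime. Assume A.2.*

*i) $A(u)$ is blocked by $\mathbb V_2$ iff $u>\Delta$, and this move leads to $B(\theta_2(u-\Delta))$. It is blocked by $\mathbb M$ iff $u<h$. No other coalition blocks it.*

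*ii) $B(v)$ is always blocked by $\mathbb V_1$, and this move leads to $A(\theta_1(v+\Delta))$. It is blocked by $\mathbb M$ iff $v<h$. No other coalition blocks it.*

*iii) Both $\mathbb V_1$ and $\mathbb V_2$ block every pooled configuration. From HC, a path enters a VC partition either at once or after one GC configuration.*

*iv) Every infinite path visits HC infinitely often.*

*Proof.* At $A(u)$, the gains of $\mathbb V_2,\mathbb M,\mathbb G$ are $u-\Delta$, $h-u$ and $g-L$. At $B(v)$, the gains of $\mathbb V_1,\mathbb M,\mathbb G$ are $v+\Delta$, $h-v$ and $g-(L-\Delta)$. This gives (i) and (ii).

At a pooled configuration, each $\mathbb V_i$ gains at least $L-\Delta-g>0$. After a move from HC to GC we have $y_1+y_2\ge h$, so $\mathbb M$ does not block. This gives (iii).

No move leads to ALC. Hence an infinite path with finitely many visits to HC eventually alternates between $\mathrm{VC}_1$ and $\mathrm{VC}_2$. By (3), every two moves multiply $u-u^*$ by $\lambda$. Since $u^*<\Delta$, coalition $\mathbb V_2$ eventually stops blocking, a contradiction. ∎

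By Table 1, the gain of $\mathbb V_1$ at ALC is $\frac29(d_1+2d_2)^2+o(1)>0$. So in the ESM regime the stable configurations are exactly

$$A(u)\quad\text{with}\quad h\le u\le\Delta. \tag{4}$$

Together with (2), this recovers the condition $m>2$, that is, $d_1>(1+\sqrt2)d_2$.

**Remarks:** If $m>2$ and $\mathbb V_1$ could divide its gain freely, it could move from any HC configuration directly to $A(\Delta)$. The obstruction found below therefore comes from the bargaining rule.

## 4 An SC That Cannot Settle

Our first example uses a moderate value of $\varepsilon$ and allows some variation in the shares.

**Theorem 1.** *Let $d_1=5$, $d_2=2$ and $\varepsilon=7/8$, with $\gamma$ close enough to 1. At each move of $\mathbb V_1$ or $\mathbb V_2$, let the manufacturer receive any fraction of the gain in $[0.49,0.51]$. Stable configurations exist, but no path from ALC, GC or HC reaches one.*

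*Proof.* We first use the limiting worths. By (1), $L=662.6$, $\Delta=21$, $h=20$ and $g=69$. The blocking conditions of Lemma 1 apply, so $A(u)$ is stable iff $20\le u\le21$.

To two decimals, the ALC premiums are $(598.89,\,44.04,\,13.10)$. Only $\mathbb V_1$ and $\mathbb V_2$ block ALC, with gains $19.67$ and $29.61$. Define

$$\begin{aligned}U&=[0,19.9]\cup[22,56.1]\cup[72,195]\cup[290,372],\\ V&=[0,18]\cup[24,88.8]\cup[130,361.2].\end{aligned}$$

Let $\mathcal K$ consist of ALC, all pooled configurations, all $A(u)$ with $u\in U$, and all $B(v)$ with $v\in V$. It contains no stable configuration.

Moves of $\mathbb M$ and $\mathbb G$ lead to pooled configurations. All other moves from $\mathcal K$ are listed below. The two pooled rows use $0\le y_S,y_i\le69$.

| From | Mover | New premium lies in |
|---|---|---|
| ALC | $\mathbb V_1$ | $u\in[53.6,54.1]$ |
| ALC | $\mathbb V_2$ | $v\in[27.5,28.3]$ |
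| pooled | $\mathbb V_1$ | $u\in[290.8,371.8]$ |
| pooled | $\mathbb V_2$ | $v\in[280.5,361.1]$ |
| $u\in[290,372]$ | $\mathbb V_2$ | $v\in[131.8,179.1]$ |
| $v\in[130,361.2]$ | $\mathbb V_1$ | $u\in[73.9,194.93]$ |
| $u\in[72,195]$ | $\mathbb V_2$ | $v\in[24.9,88.74]$ |
| $v\in[24,88.8]$ | $\mathbb V_1$ | $u\in[22.05,56]$ |
| $u\in[22,56.1]$ | $\mathbb V_2$ | $v\in[0.49,17.91]$ |
| $v\in[0,18]$ | $\mathbb V_1$ | $u\in[10.29,19.89]$ |

Hence no path leaves $\mathcal K$. Every interval in the last column lies in the interior of $U$ or $V$, and $U$ is at positive distance from $[20,21]$. The conclusion therefore persists for $\gamma$ close to 1. ∎

**Remarks:** With equal division in all coalitions, the greedy path from HC approaches a cycle of eight moves. To one decimal it is

$$\mathrm{HC}\to A(339.3)\to B(159.2)\to A(90.1)\to B(34.5)\to A(27.8)\to B(3.4)\to A(12.2)\to\mathrm{HC}.$$

At $A(27.8)$ the weaker manufacturer can still outbid the stronger one. At $A(12.2)$ the stronger one has already bid too much.

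## 5 Reachability Results – ESM Regime

Let $\ell_i=-\ln\theta_i$, $\ell=\ell_1+\ell_2$ and $n=2T/\ell$. Define the increasing affine function

$$Z(t)=\frac{(1-\lambda)t-\theta_1(1-\theta_2)}{1-\theta_1}.$$

It satisfies $Z(1)=1$, $Z(\theta_1)=\lambda$ and $Z(u/\Delta)=(u-u^*)/\kappa$. With $x^+=\max\{x,0\}$, put

$$\Omega(\rho)=\big(-\ln\max\{Z(\rho),\lambda\}\big)^+\in[0,\ell].$$

### 5.1 Bidding Runs

To treat fixed and flexible weights together, fix a constant $c\ge0$ and let $\sigma=c/n$. In this subsection, the share of $M_j$ at move $k$ may be any $t_k=\theta_je^{\xi_k}$ with $|\xi_k|\le\sigma$. Assumption A.2 is the case $c=0$.

A *run of type $i$* starts from a pooled configuration $y$ with a move of $\mathbb V_i$, after which the two vertical coalitions alternate. Thus move $k$ belongs to $\mathbb V_1$ iff $k\equiv i\pmod2$. The premium of the supplier's partner after move $k$ is

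$$s_1=y_i+t_1\big(L-(i-1)\Delta-y_S-y_i\big),\qquad s_k=t_k(s_{k-1}\pm\Delta), \tag{5}$$

with the plus sign for $\mathbb V_1$. We use (5) to define $s_k$ for all $k$.

The run *lands* at the first index $N\equiv i\pmod 2$ with $s_N\le\Delta$. By Lemma 1, a path that leaves $y$ through $\mathbb V_i$ follows a run until it lands or until $\mathbb M$ interrupts it. On landing, the path stops if $s_N\ge h$ and returns to HC otherwise.

Let $e_k=s_k-u^*$ for moves of $\mathbb V_1$, and $e_k=s_k-v^*$ for moves of $\mathbb V_2$. Define the *phases*

$$\varphi_1=T+\ln\frac{2d^2\,\theta_1(1-\lambda)}{(1-\theta_1)(d_1^2-d_2^2)},\qquad \varphi_2=\varphi_1-\ell_2 .$$

**Lemma 2.** *Uniformly over $k$ and over all runs of type $i$,*

$$e_k=t_1\cdots t_k\,\big(L+O(1)\big)+O(\sigma). \tag{6}$$

*Every run lands, and $N=n+O(1)$. The number $z=Z(s_N/\Delta)$ lies in $[\lambda-O(\sigma),1]$ and satisfies*

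$$\ln z=\varphi_i-\frac{N-i}{2}\,\ell+\sum_{k\le N}\xi_k+o(1). \tag{7}$$

*Proof.* Pooled premiums lie in $[0,g]$, so $e_1=t_1(L+O(1))$. By (3) and (5), $e_k=t_ke_{k-1}+O(\sigma)$. The shares are bounded away from 1, so the errors sum geometrically. This proves (6).

By (6), eventually $e_k<\kappa$, so the run lands. Since $s_1\to\infty$, we have $N\ge2$. Also $s_{N-1}\ge0$, so $t_N\Delta\le s_N\le\Delta$. This gives the range of $z$.

Now $e_N=\kappa z=\Theta(1)$, so (2) and (6) give $t_1\cdots t_N=\Theta(1-\varepsilon)$. Taking logarithms,
$$N\ell/2=T+O(1)+O(N\sigma).$$
This yields first $N=O(n)$, and then $N=n+O(1)$.

Finally, for every $k\equiv i\pmod2$, counting the moves of each coalition and using (1) and (2) gives

$$\ln\frac{t_1\cdots t_kL}{\kappa}=\varphi_i-\frac{k-i}2\,\ell+\sum_{j\le k}\xi_j+o(1). \tag{8}$$

Equations (6) and (8) at $k=N$ give (7). ∎

The starting payoffs enter (7) only through the $o(1)$ term. With fixed weights, a run that misses the interval (4) by a margin therefore misses it on every later attempt of the same type. The periodicity in $T$ resembles that of the overshoot of a lattice renewal process.

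We now read the phases on the circle $\mathbb R/\ell\mathbb Z$.

**Lemma 3.** *Let $H/\Delta=\rho+o(1)$ for a constant $\rho>0$, and suppose $\rho<1$ or $c=0$. Let $J$ and $\bar J$ be the images on the circle of $(-\Omega(\rho)-c,\,c)$ and $[-\Omega(\rho)-c,\,c]$. Let $K$ be a compact subset of the circle. The following hold for all $\varepsilon$ close enough to 1 with $\varphi_i\in K$.*

*i) If $K\subset J$, then from every pooled configuration some run of type $i$ has $s_N\ge H$. For $c=0$ there is only one run of each type.*

*ii) If $K\cap\bar J=\emptyset$, then every run of type $i$ has $s_N<H$.*

The proof is in the Appendix.

### 5.2 The Thresholds

**Definition 2.** At a given $\varepsilon$, the SC is:

- *accessible* if from every configuration some path is finite;
- *trapped* if no path from any GC or HC configuration is finite;
- *greedily convergent* if every greedy path is finite;
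- *always convergent* if every path is finite.

Put

$$\omega=\Omega\Big(\frac2m\Big),\qquad \omega'=\Omega\Big(\max\Big\{\frac2m,\ \theta_1\Big(1+\frac2m\Big)\Big\}\Big),$$

$$m_R=\frac{2(1-\theta_1\theta_2)}{\theta_1(1-\theta_2)+(1-\theta_1)\min\{\theta_1,\theta_2\}},\qquad m_G=\frac2{\theta_1}.$$

The function $m\mapsto Z(2/m)$ is decreasing. At $m=2$, $m_R$ and $m_G$ it equals $1$, $\min\{\theta_1,\theta_2\}$ and $\lambda$ respectively. Hence

$$2<m_R<m_G,$$

and $\omega-\max\{\ell_1,\ell_2\}$ has the sign of $m-m_R$.

**Theorem 2 [ESM regime].** *Assume A.1, A.2 and $m>2$, so that stable configurations exist.*

*i) If $m>m_R$, the SC is accessible in the ESM regime. In general, it is trapped on a set of $\varepsilon$ of density*

$$\frac{(\ell_1-\omega)^++(\ell_2-\omega)^+}{\ell}, \tag{9}$$

*and accessible on a set of the complementary density. The density (9) is positive iff $m<m_R$, and it tends to 1 as $m\downarrow2$.*

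*ii) If $m>m_G$, the SC is greedily convergent in the ESM regime. In general, it is greedily convergent on a set of density $\omega/\ell$, which is below 1 iff $m<m_G$. On a set of the complementary density, no greedy path from HC is finite.*

*iii) The SC is always convergent on a set of density $\big[(\omega'-\ell_1)^++(\omega'-\ell_2)^+\big]/\ell$. This is below 1 for every $m$.*

*Proof.* Since $\varphi_1-T$ is constant, the values of $\varepsilon$ with $\varphi_1$ in an arc of length $a$ have density $a/\ell$. In each part we find two unions of open arcs, of total length $\ell$, on whose compact subsets the property eventually holds and eventually fails, respectively. Exhausting the arcs by compact subsets then gives the exact densities. Note that $h<\Delta$ by (2).

(i) Apply Lemma 3 with $c=0$ and $H=h$. Suppose $\varphi_1$ lies in a compact subset of $J\cup(J+\ell_2)$. Then one of $\varphi_1,\varphi_2$ lies in a fixed compact subset of $J$. The run of that type lands on a stable configuration from every pooled start. From any configuration, follow any path. By Lemma 1(iv) it ends or reaches HC, and from HC we follow that run. So the SC is accessible.

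Suppose instead that $\varphi_1$ lies in a compact set disjoint from $\bar J\cup(\bar J+\ell_2)$. Then every run of either type has $s_N<h$. A finite path from a pooled configuration would end at the landing point of the run that starts at its last pooled configuration. This contradicts (4), so the SC is trapped.

The two arcs have length $\omega$, and their right endpoints cut the circle into pieces of lengths $\ell_1$ and $\ell_2$. The uncovered length is therefore $(\ell_1-\omega)^++(\ell_2-\omega)^+$, which gives (9). If $m>m_R$, the two open arcs cover the whole circle, which is compact. So the SC is accessible at all $\varepsilon$ near 1. Finally, $\omega\to0$ as $m\downarrow2$.

(ii) At HC, coalition $\mathbb V_1$ gains at least $L-h$. Coalitions $\mathbb V_2$ and $\mathbb G$ gain at most $L-\Delta<L-h$. At $B(v)$, the gain $v+\Delta$ of $\mathbb V_1$ exceeds the gain $h-v$ of $\mathbb M$. At $A(u)$, at most one coalition blocks. So from HC a greedy path follows the run of type 1 without interruption.

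If this run has $s_N\ge h$ from every HC configuration, all greedy paths are finite by Lemma 1(iv). If it has $s_N<h$ from every HC configuration, no greedy path from HC is finite. Lemma 3 with $i=1$ gives the densities. If $m>m_G$, then $s_N\ge\theta_1\Delta>h$ in the ESM regime, whatever the phase.

(iii) Call a run *safe* if $\mathbb M$ blocks none of its configurations $1,\dots,N$. Before landing, the $\mathrm{VC}_1$ configurations have $u>\Delta>h$. The numbers $e_k$ are positive and decreasing, so the least premium in a $\mathrm{VC}_2$ configuration is $s_{N-1}=s_N/\theta_1-\Delta$. Hence a run is safe iff

$$s_N\ge H:=\max\{h,\ \theta_1(\Delta+h)\}.$$

If all runs are safe, every path is finite by Lemma 1(iii) and (iv). If all runs of one type are unsafe, repeating that type gives an infinite path.

Apply Lemma 3 with this $H$, so that $J$ has length $\omega'$. The required density is the length of $J\cap(J+\ell_2)$ divided by $\ell$. That length is $(\omega'-\ell_1)^++(\omega'-\ell_2)^+$, and it is at most $\omega'$. Since $\theta_1(1+2/m)>\theta_1$, we have $\omega'<\ell$. ∎

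For equal weights, $Z(t)=(3t-1)/2$. Substitution gives the table of the introduction.

**Corollary 1.** *Let $\theta_1=\theta_2=1/2$ and $m>2$. Then $m_R=3$ and $m_G=4$, and the densities are:*

| Property | Density |
|---|---|
| accessible | $\log_2\frac{2m}{6-m}$ for $m\le3$, and $1$ beyond |
| greedily convergent | $\frac12\log_2\frac{2m}{6-m}$ for $m\le4$, and $1$ beyond |
| always convergent | $0$ for $m\le6$, and $\log_2\frac{2m}{6+m}$ beyond |

**Remarks:** For the market sizes of Section 4, $m=2.1$. With equal weights, that SC is trapped on a set of density $\log_2(13/7)\approx0.89$, so the value $\varepsilon=7/8$ is not exceptional.

For $2<m<m_R$, the trapped and the accessible values of $\varepsilon$ both have positive density. As the manufacturers become more substitutable, the SC alternates between the two behaviours infinitely often.

With a common weight $\theta$, we have $m_R=1+1/\theta$. So at any disparity $m>2$, a supplier with enough bargaining power, namely $\theta<1/(m-1)$, produces traps.

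### 5.3 Flexible Weights

We next measure how rigid the weights must be for the gap between existence and accessibility to persist.

**Theorem 3.** *Assume A.1 and $m>2$, and fix $c>0$. In place of A.2, let each move of $\mathbb V_j$ give $M_j$ any fraction of the gain in $[\theta_je^{-c/n},\theta_je^{c/n}]$. Then the SC is trapped on a set of density*

$$\frac{(\ell_1-\omega-2c)^++(\ell_2-\omega-2c)^+}{\ell}.$$

*It is accessible in the ESM regime if $\omega+2c>\max\{\ell_1,\ell_2\}$. Consequently, it is accessible in the ESM regime for every $m>2$ if and only if $c\ge\frac12\max\{\ell_1,\ell_2\}$.*

*Proof.* Repeat the proof of Theorem 2(i), using Lemma 3 with this $c$. The two arcs are now images of intervals of length $\omega+2c$. To reach HC or a stable configuration from an arbitrary start, use the exact weights, which remain allowed. The last claim follows because $\omega>0$ for $m>2$, while $\omega\to0$ as $m\downarrow2$. ∎

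**Remarks:** For equal weights, the critical tolerance is $\sigma=(\ln2)^2/(2T)$. Any fixed positive tolerance therefore restores accessibility for $\varepsilon$ close enough to 1. However, the tolerance needed decreases only logarithmically in $1-\varepsilon$.

### 5.4 Revenue Shares under Switching

The last result describes the switching itself. It covers both the traps above and the range $0<m<2$, where nothing is stable.

**Theorem 4.** *Assume A.1 and A.2, and let each configuration of a path operate for one period. In the ESM regime, every infinite path has the following properties.*

*i) Successive visits to HC are $n+O(1)$ periods apart.*

*ii) Every limit point of the fraction of cumulative revenue paid to $M_j$ lies between*

$$\Big(\frac{\lambda}{1-\lambda}+o(1)\Big)\frac1n\qquad\text{and}\qquad\Big(\frac{\theta_j}{1-\lambda}+o(1)\Big)\frac1n .$$

*iii) If $\theta_1=\theta_2=1/2$, the manufacturers together receive the long-run fraction $(1+o(1))/\log_2\frac1{1-\varepsilon}$.*

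*In a stable configuration, they together receive less than the fraction $1-\varepsilon$.*

The proof is in the Appendix.

**Remarks:** Wadhwa et al. (2024) observe that the manufacturers' share is negligible in the ESM regime. This survives endless switching, but only at a logarithmic rate. Each manufacturer's long-run share exceeds its share in any stable configuration by a factor that grows without bound as $\varepsilon\to1$.

## 6 Conclusions

For myopic agents with fixed bargaining weights, the ratio $1+\sqrt2$ governs only the existence of a stable merger. With equal weights, guaranteeing throughout the ESM regime that the merger can be reached requires $(3+\sqrt{13})/2$, and guaranteeing that the greedy order reaches it requires $2+\sqrt5$. No disparity makes the order of blockings irrelevant.

These results use equal reputations and the worths of Table 1. They do not cover the price-capped model of Wadhwa and Kavitha (2026). At $m=m_R$ and $m=m_G$ we have shown only that the corresponding failures have density zero. Theorem 4 suggests that manufacturers who look ahead may want to provoke switching, and it remains open whether the vertical merger survives such foresight.

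## APPENDIX

**Proof of Lemma 3.** Write $\Omega=\Omega(\rho)$.

(ii) If $s_N\ge H$, Lemma 2 gives $\max\{Z(\rho),\lambda\}-o(1)\le z\le1$. Thus $\ln z\in[-\Omega-o(1),0]$. Also $\big|\sum_{k\le N}\xi_k\big|\le Nc/n=c+o(1)$. By (7), $\varphi_i$ is within $o(1)$ of $\bar J$. This is impossible when $\varphi_i\in K$ and $\varepsilon$ is close to 1.

(i) We may assume $J\ne\emptyset$. The hypothesis then gives $\Omega>0$, and so $Z(\rho)\le e^{-\Omega}$. By compactness, there is $\eta>0$ such that every point of $K$ is congruent to $\tau-\chi$ for some

$$\tau\in[-\Omega+\eta,\,-\eta],\qquad |\chi|\le(1-\eta)c.$$

Choose such $\tau,\chi$ for $\varphi_i$, and let $r$ be the integer with $\varphi_i-r\ell+\chi=\tau$. Put $Q=2r+i$, so that $Q=n+O(1)$. Take $\xi_k=\chi/Q$ for every $k$. This is allowed for $\varepsilon$ near 1, because $(1-\eta)c/Q\le c/n$.

By (6) and (8),

$$e_Q/\kappa=e^{\tau}+o(1)<1.$$

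If $k<Q$ and $k\equiv Q\pmod2$, then $t_{k+1}\cdots t_Q\le\lambda e^{2\sigma}$. Using (6) and $\Omega\le\ell$,

$$e_k/\kappa\ge e^{\tau+\ell}-o(1)\ge e^{\eta}-o(1)>1.$$

Hence the run lands at $N=Q$. Finally,

$$Z(s_Q/\Delta)=e_Q/\kappa\ge e^{-\Omega+\eta}-o(1)>Z(H/\Delta),$$

because $Z(H/\Delta)\le e^{-\Omega}+o(1)$. So $s_Q>H$. ∎

**Proof of Theorem 4.** By Lemma 1(iv), the path visits HC infinitely often. Consider the stretch from one visit up to, but not including, the next. It consists of one or two pooled configurations, followed by the first $Q$ configurations of a run of some type $i$. It ends because $\mathbb M$ blocks, so $s_Q<h$. Since $s_1\to\infty$, we have $Q\ge2$.

If move $Q$ belongs to $\mathbb V_2$, then $s_Q\ge0$, and so $e_Q\ge\theta_2\kappa$. If it belongs to $\mathbb V_1$, then $s_Q\ge\theta_1\Delta$, and so $e_Q\ge\lambda\kappa$. In both cases $e_Q\le h+\kappa$. Equation (6) with $\sigma=0$ now gives $t_1\cdots t_Q=\Theta(1-\varepsilon)$. Therefore $Q=n+O(1)$, which proves (i).

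The total revenue is $L+O(1)$ in a VC configuration and $O(1)$ in a pooled one. Over the stretch it is thus $nL(1+o(1))$.

Within the run, $M_i$ has premium $s_k$ at odd $k$ and zero at even $k$. The reverse holds for $M_{-i}$. Pessimal worths and pooled premiums are $O(1)$, and $s_k=t_1\cdots t_kL+O(1)$. Moreover,

$$\sum_{k\text{ odd}}t_1\cdots t_k=\frac{\theta_i}{1-\lambda},\qquad \sum_{k\text{ even}}t_1\cdots t_k=\frac{\lambda}{1-\lambda},$$

and the terms with $k>Q$ contribute $O(1-\varepsilon)$. So over the stretch, $M_i$ and $M_{-i}$ receive respectively

$$\frac{\theta_iL}{1-\lambda}+O(n)\qquad\text{and}\qquad\frac{\lambda L}{1-\lambda}+O(n).$$

Here $n=o(L)$, and the estimates are uniform over stretches. For fixed $(\varepsilon,\gamma)$ the stretches have bounded length, so the initial segment and a last incomplete stretch do not affect limit points. This proves (ii). For equal weights the two amounts sum to $L+O(n)$, and $n=\log_2\frac1{1-\varepsilon}$. This proves (iii).

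In a stable configuration, (4) shows that the manufacturers together receive at most $d_1^2+d_2^2+\Delta+o(1)=2d_1^2+o(1)$. By (2), their fraction of the revenue is at most $(d_1^2/d^2+o(1))(1-\varepsilon)$, which is less than $1-\varepsilon$. ∎
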